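# Adaptive Market Making When Trades Move Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a market maker whose own trades affect current and future prices. Abernethy and Kale showed how to compete with the best "spread-based" strategy on any exogenous price sequence, and left the non-exogenous case open. We determine the minimax regret in that case, up to logarithmic factors, in a model with arbitrary adversarial demand curves and unknown price impact, which may be permanent or decay as a power law. Regret is counterfactual: each strategy is evaluated on the prices that it would itself have caused. We give an algorithm that uses only limit orders, observes only its own fills, and has regret $O(T^{2/3}\log T)$ against a continuum of spreads. We also prove that every market maker, whatever limit orders it posts, can be forced to have regret $\Omega(T^{2/3}/\log^5 T)$ against just two spreads.

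## 1 Introduction

How much would a market maker (MM) have earned with a different spread? A small MM can find out by replaying the day's prices. An MM that supplies much of the liquidity cannot, because other quotes would have led to other trades, and these to other prices. The difficulty is greatest in thin markets, where market makers are most needed.

Abernethy and Kale [1], building on Chakraborty and Kearns [9], gave a worst-case theory for the small MM. A *spread-based strategy* keeps a ladder of orders on both sides of a price window of width $b$. Their algorithm has $O(\sqrt T)$ regret to the best of finitely many such strategies. It simulates every strategy on the observed prices, mixes their orders, and corrects its inventory with frictionless market orders. All three steps need prices that do not react to the MM. Removing this assumption is the problem that [1] leaves for future work.

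We let the price be set by market clearing. In each period the MM's orders meet an arbitrary downward-sloping demand curve, shifted by the impact of the MM's past trades. Neither the curve nor the impact is revealed. The benchmark is the value that the best spread would have reached had it been used from the start. The learner therefore sees neither the profits nor the inventories of its competitors, and its own actions can affect prices indefinitely. Our main result is the following.

**Theorem 1** *Fix $B,\Delta>0$ and $\lambda,M\ge0$. Over $(\Delta,M)$-bounded markets with $\lambda$-bounded impact (Definitions 1 and 2), the minimax regret after $T$ periods to the best spread in $[0,B]$ is $O(T^{2/3}\log T)$ and $\Omega(T^{2/3}/\log^5T)$.*

The upper bound rests on a structural property. If all past spreads are changed by at most $w$, the absolute changes in all future trades sum to $O(w)$. The market decides when these changes occur, and may postpone them arbitrarily. We give a sampling scheme under which they add little bias to importance-weighted estimates.

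The lower bound must handle learners who can price every share separately and who pay nothing to change their quotes. We build a market in which no order book is better than both of two spread-based strategies, and in which a learner who follows the first loses track of the second's inventory. This hidden inventory acts as a switching cost. The loss relative to [1] is due to information: when the strategies can be simulated, $\tilde O(\sqrt T)$ regret is still attainable under impact (Theorem 3).

**Related Work** A recent line of work studies single-unit quotes whose fills are offset at an exogenous market value [7, 18, 22]. There, fully adversarial valuations and prices force linear regret. Extensions treat inventory constraints with i.i.d. valuations [19] and persistent orders with exogenous prices [8]. In none of these do the MM's trades shift later demand. Della Penna and Reid [11] use a bandit algorithm to set the markup of a cost-function market maker.

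Our model includes linear permanent impact [3], exponential resilience [21], and propagator models [6, 13] with convex kernels. Convexity is the condition used in [2] to exclude price manipulation. Neuman and Zhang [20] learn a propagator in a stochastic liquidation problem. We know of no earlier sublinear counterfactual regret bound for market making under adversarial demand and lasting impact.

Our regret is the *policy regret* of [4], which is linear in general when memory is unbounded. Batching as in [4], applied to a grid of spreads and combined with our structural results, would give $\tilde O(T^{3/4})$. The idea of making large moves rarely and small moves often on a binary tree is due to Koren, Livni and Mansour [16]. Their bandit theorem concerns oblivious losses plus a known movement cost. Here past moves alter the observed rewards themselves, so we use a different sampler and a coupling argument. Our lower bound uses a variant of the multi-scale process of Dekel, Ding, Koren and Peres [10]. Switching costs were previously embedded in a pricing problem in [12], and evaluating a book share by share goes back to Glosten [14].

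## 2 An Execution Framework with Price Impact

Prices are measured relative to the opening price, so they may be negative. Let $q_t\in\mathbb R$ be the net number of shares that the MM sells in period $t$. Put $x_t=q_1+\dots+q_t$, with $x_t=0$ for $t\le0$. The MM's inventory is $-x_t$. Each period has three parts.

- **The book.** The MM posts a nondecreasing function $A_t:\mathbb R\to\mathbb R$ with $A_t(q)\to\pm\infty$ as $q\to\pm\infty$. For $q>0$, $A_t(q)$ is its ask for the $q$-th share. For $q<0$, it is its bid for the $|q|$-th share.

- **The market.** The other traders absorb $q$ shares at the price $D_t(q)-I_t(q)$. The *demand curve* $D_t:\mathbb R\to\mathbb R$ is any nonincreasing function. The *impact* is
$$I_t(q)=\Phi_t(x_t-x_{t-1},\,x_t-x_{t-2},\,\dots,\,x_t-x_0),\qquad x_t=x_{t-1}+q,$$
where $\Phi_t$ is continuous and nondecreasing in each coordinate. The $k$-th coordinate is the MM's net sales over the last $k$ periods.

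- **Clearing.** With jumps filled in by vertical segments, the graphs of $A_t$ and $D_t-I_t$ meet in a point or in a bounded horizontal or vertical segment. The outcome $(q_t,p_t)$ is a point of this set with the largest $|q|$, with remaining ties broken by a fixed rule. Orders execute at their limit prices, so the MM's cash changes by $c_t=\int_0^{q_t}A_t(q)\,dq$. The MM observes $(q_t,p_t)$.

As in [1], the final value is cash plus inventory at the closing price: $V=\sum_tc_t-p_Tx_T$. Taking each $D_t$ constant and $\Phi_t=0$ gives the limit order model of [1] with a vanishing tick size. A general $D_t$ allows any temporary impact. Lasting impact is restricted as follows.

**Definition 1 ($\lambda$-bounded impact)** *A market has $\lambda$-bounded impact if one of the following holds.*

*(a) The impact is $\sum_{k=0}^{t-1}G(k)q_{t-k}$, where $G$ is nonnegative, nonincreasing and convex, and $G(0)\le\lambda$.*

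*(b) There are $g_k\ge0$ with $\sum_kkg_k\le\lambda$ such that $\Phi_t$ is $g_k$-Lipschitz in its $k$-th coordinate whenever $1<k<t$.*

The impact in (a) has the required form, since it equals $\sum_{k=1}^{t-1}(G(k-1)-G(k))(x_t-x_{t-k})+G(t-1)x_t$. No rate of decay is assumed, so $G(k)=\lambda(1+k)^{-\theta}$ is allowed for every $\theta\ge0$. Case (b) allows nonlinear, time-varying impact. It places no Lipschitz condition on the last coordinate, which carries the permanent impact.

**Assumptions of the model.**

**(1)** Shares are divisible, and there are no fees or borrowing costs.

**(2)** The MM trades through limit orders only.

**(3)** The functions $D_t$ and $\Phi_t$ are fixed in advance and unknown to the MM. The market reacts to the MM through their arguments.

## 3 Spread-based Strategies under Impact

### 3.1 The strategies and their value

Following [1], we choose units in which the ladder holds one share per unit of price. It is convenient to let the spread vary with time.

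---
**Algorithm 1** Trading with spreads $\mathbf b=(b_1,\dots,b_T)\in[0,B]^T$

1. Set $x_0=0$.
2. In period $t$, post the book $A_t(q)=x_{t-1}+q+b_t\mathbf 1[q>0]$.
3. Observe $q_t$ and set $x_t=x_{t-1}+q_t$.
---

A constant sequence gives the strategy $S(b)$ of [1], whose window in period $t$ is $[x_{t-1},x_{t-1}+b]$. Let $V(b)$ be its final value when it is run in place of the learner. The *regret* of a learner with final value $V$ is
$$\sup_{b\in[0,B]}V(b)-\mathbb E[V].$$

Define the *spread income* $f_t(\mathbf b)=b_t(q_t)_+$, which depends only on $b_1,\dots,b_t$. We write $f_t(b)$ for the spread income of $S(b)$.

**Lemma 1** *The final value of Algorithm 1 is $\sum_tf_t(\mathbf b)-\frac12p_T^2+\frac12(p_T-x_T)^2$, and $0\le p_T-x_T\le B$.*

PROOF: Integrating the book gives $c_t=f_t(\mathbf b)+\frac12(x_t^2-x_{t-1}^2)$, and the formula follows by summing. The clearing point lies on the filled graph of the book, so
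$$p_t=x_t+\theta_tb_t,\tag{1}$$
where $\theta_t\in[0,1]$ equals $1$ if $q_t>0$ and $0$ if $q_t<0$. □

### 3.2 Structural properties

Run two sequences $\mathbf b$ and $\mathbf b'$ separately in the same market. Primes refer to the second run. Let $d_t=x_t-x_t'$, and let $I_t,I_t'$ be the realized impacts. Note that $q_t-q_t'=d_t-d_{t-1}$.

**Lemma 2** *If $d_t>d_{t-1}$, then $d_t\le|b_t-b_t'|+I_t'-I_t$.*

PROOF: Since $q_t>q_t'$, we have $\theta_t\ge\theta_t'$ in (1). Hence $p_t-p_t'\ge d_t-|b_t-b_t'|$. The points $(q_t,p_t+I_t)$ and $(q_t',p_t'+I_t')$ lie on the filled graph of $D_t$, so $p_t+I_t\le p_t'+I_t'$. □

The next lemma extends Corollary 1 of [1] to markets with impact.

**Lemma 3** *If $|b_t-b_t'|\le w$ for all $t$, then $|d_t|\le w$ for all $t$.*

PROOF: Consider the first violation, and assume by symmetry that $d_t>w$. Then $d_t>d_s$ for every $s<t$. So every argument of $\Phi_t$ is larger in the first run, and $I_t\ge I_t'$. Lemma 2 gives $d_t\le w$, a contradiction. □

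Close inventories need not mean close profits. If $d_t$ kept oscillating, the traded volumes could differ by an amount linear in $T$. The key lemma rules this out once the spreads agree.

**Lemma 4** *Let the impact be $\lambda$-bounded, and put $\Gamma=1+4\lambda$. If $|b_t-b_t'|\le w$ for all $t$, and $b_t=b_t'$ for all $t>s$, then*
$$\sum_{t>s}|q_t-q_t'|\le\Gamma w\qquad\text{and}\qquad\sum_{t>s}|f_t(\mathbf b)-f_t(\mathbf b')|\le\Gamma Bw .$$

PROOF: The first bound implies the second. Write $e_t=d_t-d_{t-1}$ and $W=\sum_{t>s}|e_t|$. By Lemma 3, $|d_t|\le w$ throughout.

*Case (a).* Let $G_0=G(0)$ and $g_k=G(k-1)-G(k)$. The $g_k$ are nonnegative and nonincreasing, and their sum is at most $G_0$. We have $I_t-I_t'=G_0d_t-\sum_{k\ge1}g_kd_{t-k}$. Define
$$m_t=\frac1{1+G_0}\sum_{k\ge1}g_kd_{t-k}.$$
For $t>s$, Lemma 2 says that $d_t>d_{t-1}$ implies $d_t\le m_t$. Exchanging the runs, $d_t<d_{t-1}$ implies $d_t\ge m_t$. So $d_t$ lies between $d_{t-1}$ and $m_t$, as for the play operator of hysteresis theory [17]. Therefore $|e_t|=|m_t-d_{t-1}|-|m_t-d_t|$, and summing gives
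$$W\le|m_{s+1}-d_s|+\sum_{t\ge s+2}|m_t-m_{t-1}|.\tag{2}$$

Now $(1+G_0)(m_t-m_{t-1})=\sum_kg_ke_{t-k}$. Summed over $t$, the terms with $t-k>s$ contribute at most $G_0W$ in absolute value. For the other terms, put $l=t-s$ and sum by parts:
$$\Big|\sum_{k\ge l}g_ke_{t-k}\Big|=\Big|g_ld_s-\sum_{k>l}(g_{k-1}-g_k)d_{t-k}\Big|\le2g_lw .$$
These contribute at most $2G_0w$ in total. Multiplying (2) by $1+G_0$, we get
$$(1+G_0)W\le(1+2G_0)w+G_0W+2G_0w,$$
that is, $W\le(1+4G_0)w$.

*Case (b).* Call $t>s$ *rising* if $d_t>\max(d_{t-1},0)$. At a rising time, the first and last arguments of $\Phi_t$ are larger in the first run. Lemma 2 then gives
$$d_t\le\sum_kg_k(d_{t-k}-d_t)_+.\tag{3}$$
Let $\bar d_t=\max(0,d_t,d_{t+1},\dots,d_T)$. This sequence is nonincreasing, with values in $[0,w]$. Let $t$ be rising, and let $u\ge t$ be the first time with $d_u=\bar d_t$. Then $u$ is also rising, and $d_{u-k}\le\bar d_{t-k}$. Applying (3) at $u$ gives
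$$d_t\le\bar d_t\le\sum_kg_k(\bar d_{t-k}-\bar d_t).$$
The right side is nonnegative for every $t$, and its sum over $t$ telescopes to at most $\sum_kkg_kw\le\lambda w$.

After time $s$, the sequence $(d_t)_+$ increases only at rising times, and then by at most $d_t$. Its total increase is thus at most $\lambda w$, and its total variation is at most $(d_s)_++2\lambda w$. The same argument applies to $(-d_t)_+$. Adding the two bounds gives $W\le(1+4\lambda)w$. □

**Definition 2 ($(\Delta,M)$-bounded market)** *A market is $(\Delta,M)$-bounded if, for every $b\in[0,B]$, the run of $S(b)$ has $|q_t|\le\Delta$ for all $t$ and $|p_T|\le M$.*

For exogenous prices, this follows from the bounded volatility and bounded price range assumed in [1]. Put $L=B(\Delta+2B)$.

**Corollary 1** *In a $(\Delta,M)$-bounded market the following hold for all $\mathbf b\in[0,B]^T$ and $b,b'\in[0,B]$.*

*(i) $0\le f_t(\mathbf b)\le L$.*

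*(ii) $|f_t(b)-f_t(b')|\le L|b-b'|/B$.*

*(iii) If $V$ is the final value of $\mathbf b$, then $V(b)-V\le\sum_t(f_t(b)-f_t(\mathbf b))+3B(M+B)$.*

PROOF: By Lemma 3, sequences that are within $w$ of each other make trades that are within $2w$ of each other. This gives (i) and (ii). By Lemmas 1 and 3, the two closing prices in (iii) differ by at most $2B$. So the quadratic terms of Lemma 1 contribute at most $\frac12((M+2B)^2-M^2)+\frac12B^2\le3B(M+B)$. □

## 4 Low regret algorithms

In this section the market is $(\Delta,M)$-bounded with $\lambda$-bounded impact. We use the standard bound for exponential weights (see [5]). Let $\ell_1,\ell_2,\dots$ be nonnegative vectors on $n$ actions, let $\pi_1$ be uniform, and let $\pi_{i+1}(b)\propto\pi_i(b)e^{-\eta\ell_i(b)}$. Then for every action $b^*$,
$$\sum_i\pi_i\cdot\ell_i-\sum_i\ell_i(b^*)\le\frac{\log n}\eta+\frac\eta2\sum_i\sum_b\pi_i(b)\ell_i(b)^2.\tag{4}$$

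### 4.1 An algorithm that learns from its own fills

Let $n=2^h$ satisfy $T^{1/3}\le n<2T^{1/3}$. Place the spreads $B/n,2B/n,\dots,B$ in order at the leaves of a complete binary tree. Spreads below a common node of depth $k$ differ by at most $2^{-k}B$. For a distribution $\pi$ on the leaves, let $\pi(v)$ be the mass below the node $v$.

The procedure $\mathrm{Fill}(R,v)$ assigns spreads to a *block* $R$ of $2^{h-k}$ consecutive periods, given a node $v$ of depth $k$. We say that $R$ has depth $k$. If $v$ is a leaf, it is assigned to the single period of $R$. Otherwise $R$ is cut into two halves. Independently for each half, the procedure draws a child $u$ of $v$ with probability $\pi(u)/\pi(v)$, and calls itself on that half and $u$.

---
**Algorithm 2** Learning the spread from fills

1. Let $\pi$ be uniform and $\eta=1/\sqrt{nT}$.
2. For each epoch $E$ of $n$ consecutive periods:
   - Call $\mathrm{Fill}(E,\text{root})$ to obtain $(b_t)_{t\in E}$.
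   - Trade as in Algorithm 1, stopping after period $T$, and record $f_t=b_t(q_t)_+$.
   - For each leaf $b$, set $\hat\ell(b)=\sum_{t\in E}(1-f_t/L)\,\mathbf 1[b_t=b]/\pi(b)$.
   - Multiply each $\pi(b)$ by $e^{-\eta\hat\ell(b)}$ and renormalize.
---

The algorithm needs only $B$, $\Delta$ and $T$, and uses $O(1)$ amortized arithmetic operations per period.

**Theorem 2** *The regret of Algorithm 2 is at most*
$$(h+2)L\Big(2\sqrt{nT}+\frac{\Gamma T}n\Big)+3B(M+B)=O\big((1+\lambda)B(B+\Delta)\,T^{2/3}\log T+BM\big).$$

In the next two lemmas we fix an epoch $E$ and condition on everything before it. Sums over $E$ omit any periods after $T$.

**Lemma 5** *Each $b_t$ has law $\pi$, and $\mathbb E\sum_b\pi(b)\hat\ell(b)^2\le n^2(h+2)/2$.*

PROOF: The first claim follows by multiplying probabilities along a path of the tree. Suppose that the smallest block containing $t$ and $t'$ has depth $k$, and let $v$ be the ancestor of $b$ at depth $k$. Then $\Pr[b_t=b_{t'}=b]=\pi(b)^2/\pi(v)$, and so
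$$\sum_b\frac{\Pr[b_t=b_{t'}=b]}{\pi(b)}=2^k.$$
There are at most $n^22^{-k-1}$ such ordered pairs for each $k<h$, and at most $n$ for $k=h$. Since $0\le1-f_t/L\le1$, summing over pairs proves the bound. □

The estimate $\hat\ell(b)$ measures the income of $b$ after the learner's history, whereas we need its income after the history of $S(b)$. The next lemma bounds this bias, however small $\pi(b)$ is.

**Lemma 6** *For every leaf $b$,*
$$\sum_{t\in E}\big|\mathbb E[f_t\mid b_t=b]-f_t(b)\big|\le(h+1)\Gamma B^2.$$

PROOF: We couple the conditional laws for all $t\in E$. Let $v_0,\dots,v_h$ be the path from the root to $b$. For each block $R$ of depth $k<h$, with first half $R'$ and second half $R''$, independently draw spreads $Z_R$ for $R'$ from the law that $\mathrm{Fill}(R,v_k)$ gives them.

Define a sequence $\mathbf b^R$ for every block, from the top down. The sequence $\mathbf b^E$ consists of the spreads used before the epoch, followed by the constant $b$. Put $\mathbf b^{R'}=\mathbf b^R$. Obtain $\mathbf b^{R''}$ from $\mathbf b^R$ by overwriting the entries in $R'$ with $Z_R$. Thus $\mathbf b^R$ always equals $b$ from the start of $R$ onward.

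The event $b_t=b$ says that the blocks containing $t$ received the nodes $v_0,\dots,v_h$. The periods of $E$ before $t$ are partitioned by the halves $R'$ with $t\in R''$. Given the event, these halves are filled independently with the laws of the $Z_R$. Hence $\mathbb E[f_t\mid b_t=b]=\mathbb E f_t(\mathbf b^{\{t\}})$.

If $R$ has depth $k$, then $\mathbf b^{R''}$ and $\mathbf b^R$ differ by at most $2^{-k}B$, and they agree from the start of $R''$ onward. By Lemma 4,
$$\sum_{t\in R''}|f_t(\mathbf b^{R''})-f_t(\mathbf b^R)|\le2^{-k}\Gamma B^2.$$
There are $2^k$ blocks of depth $k$, so each depth contributes at most $\Gamma B^2$. Lemma 4 also gives $\sum_{t\in E}|f_t(\mathbf b^E)-f_t(b)|\le\Gamma B^2$. Telescoping along the blocks that contain each $t$, and taking expectations, completes the proof. □

PROOF OF THEOREM 2: There are at most $2T/n$ epochs. In each, $\pi\cdot\hat\ell=\sum_{t\in E}(1-f_t/L)$. By Lemmas 5 and 6, the conditional mean of $\hat\ell(b)$ is at most $\sum_{t\in E}(1-f_t(b)/L)+(h+1)\Gamma B^2/L$. Take expectations in (4) and use $2B^2\le L$. For every leaf $b$,
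$$\sum_tf_t(b)-\mathbb E\sum_tf_t\le L\Big(\frac{\log n}\eta+\frac{\eta nT(h+2)}2+\frac{(h+1)\Gamma T}n\Big).$$
The first two terms in parentheses sum to at most $2(h+2)\sqrt{nT}$. By Corollary 1(ii), passing from the leaves to all of $[0,B]$ costs at most $LT/n$. Corollary 1(iii) finishes the proof. □

### 4.2 An algorithm for when the strategies can be simulated

Suppose that after period $t$ the learner can compute $f_t(b)$ for every $b$. This is the case if prices are exogenous, or if $D_t$ and $\Phi_t$ are disclosed. Lazy switching, in the spirit of [15], then recovers the rate of [1], up to a logarithm, without market orders.

**Theorem 3** *With this feedback, there is an algorithm with regret at most $L(2\sqrt{\Gamma T\log T}+1)+3B(M+B)$.*

PROOF: Run exponential weights on the spreads $B/T,\dots,B$, with losses $1-f_t(b)/L$ and $\eta=\sqrt{\log T/(\Gamma T)}$. Since $\pi_{t+1}\ge e^{-\eta}\pi_t$, we can draw $b_t\sim\pi_t$ so that $\Pr[b_{t+1}\ne b_t]\le\eta$.

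Let $\mathbf b^s$ be $\mathbf b$ with its first $s$ entries replaced by $b_s$. Then $\mathbf b^1=\mathbf b$ and $f_t(\mathbf b^t)=f_t(b_t)$. Applying Lemma 4 to each pair $\mathbf b^s,\mathbf b^{s+1}$ gives
$$\sum_t|f_t(\mathbf b)-f_t(b_t)|\le\Gamma B\sum_s|b_{s+1}-b_s|.$$
The right side has mean at most $\Gamma L\eta T/2$. Now apply (4) and Corollary 1. □

## 5 A matching lower bound

**Theorem 4** *Let $T$ be sufficiently large. For every randomized learner posting arbitrary books, there is a $(\Delta,0)$-bounded market with $\Phi_t=0$ on which its regret is $\Omega(\min(B,\Delta)^2\,T^{2/3}/\log^5T)$. This holds even against the better of two spreads announced in advance.*

Theorems 2 and 4 together prove Theorem 1.

We use the spreads $2$ and $40$, and demand curves with $|D_t|\le21$. By (1), every $S(b)$ then has $|x_t|\le21$, and so $|q_t|\le42$. Scaling all prices and quantities by $\min(B,\Delta)/42$ gives the general statement. The market will be random and independent of the learner, so we may take the learner to be deterministic. All implied constants below are absolute. The lemmas are proved in Appendix A.

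### 5.1 The market

Put
$$\kappa=1/\log T,\qquad\gamma=\kappa^4,\qquad\epsilon=\kappa T^{-1/3},\qquad\beta_1=1,\qquad\beta_2=20.$$
*Arm $j$* is the strategy $S(2\beta_j)$.

Let $D_1(q)=-20\cdot\mathbf 1[q>-40]$ and $D_2(q)=\mathbf 1[q<40]$. After these two periods the window of arm $j$ is $[-\beta_j,\beta_j]$. Let $D_T=0$, so that $p_T=0$ and final value equals cash. Every book satisfies $c_t\le\int_0^{q_t}D_t$, so the learner gains $O(1)$ in these three periods. The cash of each arm in them is also $O(1)$ in absolute value.

The *main periods* $3\le t<T$ use three independent sources of randomness.

- **The schedule.** Each period $t\ge3$, including those after $T$, is independently *marked* with probability $1/2$. If it is marked, $r_t=\kappa$. Otherwise $r_t$ is uniform on $(0,2\kappa)$. Let $F_3=0$. Put $\sigma_t=1$ if $F_t\le0$ and $\sigma_t=-1$ otherwise, and let $F_{t+1}=F_t+\sigma_tr_t$. Thus $|F_t|\le2\kappa$. We write $t^-$ and $t^+$ for the nearest marked periods strictly before and after $t$.

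- **The secrets.** These are independent uniform signs $\xi_t$.

- **The signals.** Draw $J$ uniformly from $\{1,2\}$, and let
$$Y_{j,t}=\epsilon\mathbf 1[j=J]+\frac\kappa{10}\Big(\zeta_{j,t}+\sum_{R\ni t}\zeta_R\Big).$$
Here $R$ ranges over the dyadic subintervals of $\{1,\dots,2^{\lceil\log_2T\rceil}\}$, and all the $\zeta$'s are independent standard Gaussians. Let $\tilde Y_{j,t}$ be $Y_{j,t}$ clipped to $[-1,1]$. The Gaussian term has variance at most $\kappa/50$, so $\mathbb E|Y_{j,t}-\tilde Y_{j,t}|\le T^{-2}$.

We first prescribe the center $z_{j,t}=\bar z_{j,t}+v_{j,t}$ of arm $j$'s window at the start of period $t$. Both parts are zero at $t=3$. With
$$\bar y_j=\beta_j+\sigma_t\bar z_{j,t},\qquad r_{j,t}=r_t+\kappa^2\xi_t\mathbf 1[j=2,\ t\text{ marked}],$$
set
$$\bar z_{j,t+1}=\bar z_{j,t}+\sigma_t\Big(\sqrt{\bar y_j^2+2r_{j,t}}-\bar y_j\Big),\qquad v_{j,t+1}=\begin{cases}\sigma_t\gamma\tilde Y_{j,t}/\beta_j&t\text{ marked},\\ v_{j,t}&\text{otherwise.}\end{cases}\tag{5}$$
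Without the perturbation $v$, arm $j$ would receive exactly $r_{j,t}$ in cash, and the arms would be tied in expectation.

We now choose a demand curve that produces these moves. Let $y_j=\beta_j+\sigma_tz_{j,t}$ and $Q_j=\sigma_t(z_{j,t+1}-z_{j,t})$. Put $D_t(q)=\sigma_tD(\sigma_tq)$, where
$$D(q)=\begin{cases}y_2+Q_2&q\le Q_2,\\2&Q_2<q\le r_t/10,\\y_1+Q_1&r_t/10<q\le Q_1,\\0&q>Q_1.\end{cases}$$

**Lemma 7** *For every realization, $\bar z_{j,t}=O(\kappa)$, $y_j=\beta_j+O(\kappa)$ and $Q_j=(1+O(\kappa))r_t/\beta_j$. The curve $D_t$ is well defined and nonincreasing, and the window of arm $j$ has center $z_{j,t}$.*

### 5.2 What a book earns and what it reveals

Let $\mathcal F_t$ be generated by $J$, all the signals, and the schedule and secrets of the periods before $t$. It determines $\sigma_t$, $y_1$, $y_2$ and the learner's book in period $t$. Work with the reflected book $A(q)=\sigma_tA_t(\sigma_tq)$, and let
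$$U_t=\sup\big(\{0\}\cup\{q>0:A(q)\le2\}\big).$$
The *type* of the book is $j_t=1$ if $U_t\ge\kappa/5$, and $j_t=2$ otherwise. The *observed arm* is $o_t=1$ if $U_t\ge r_t/10$, and $o_t=2$ otherwise. Note that $j_t=1$ implies $o_t=1$.

The graph of $D$ has a corner at $(r_t/10,2)$. Given the schedule, the part before this corner depends only on arm 2, and the rest only on arm 1. If $o_t=2$, the book passes strictly above the corner and clears before it. If $o_t=1$, it clears at or after the corner. We record this as follows.

> **(O)** Given the schedule and the book, the outcome of period $t$ is determined by $z_{o_t,t}$ and $z_{o_t,t+1}$.

Let $c_{j,t}$ be the cash received by arm $j$ in period $t$. Define the *penalty*
$$\rho_t=\mathbf 1[j_t=2]\Big(\frac{U_t}4+\frac12\int_0^{\kappa/40}\mathbf 1[q>U_t]\min\{1,|A(q)-y_2-q|\}\,dq\Big),$$
and put $P=\mathbb E\sum_t\rho_t$. Here and below, sums run over the main periods.

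No book beats the arm of its own type, and a book of type 2 pays for any error in locating arm 2's window.

**Lemma 8** $\mathbb E[c_t\mid\mathcal F_t]\le\mathbb E[c_{j_t,t}\mid\mathcal F_t]-\rho_t$.

The secrets make such errors unavoidable after a spell of type 1. Let $K$ and $N$ be the numbers of changes in the sequences $(j_t)$ and $(o_t)$.

**Lemma 9** $\mathbb E[K+N]=O(1+\kappa^{-3}P)$.

Next we account for the signals. Put $\omega_t=1-\sigma_t\sigma_{t^+}\in\{0,2\}$ if $t$ is marked, and $\omega_t=0$ otherwise.

**Lemma 10** *We have $\mathbb E\sum_t\omega_t=\Omega(T)$, and*
$$\mathbb E[V(2\beta_J)-V]\ge\frac P2+\gamma\epsilon\,\mathbb E\sum_t\omega_t\mathbf 1[j_t\ne J]-O(1).$$

Finally, learning $J$ requires many changes of the observed arm. Let $\mathbb P_j$ be the joint law of the schedule and the types $(j_t)$, given $J=j$.

**Lemma 11** $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=O\big(\epsilon^2\kappa^{-3}(1+\mathbb EN)\big)$.

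PROOF OF THEOREM 4: If $P\ge\kappa^5T^{2/3}$, Lemma 10 gives $\mathbb E[V(2\beta_J)-V]=\Omega(\kappa^5T^{2/3})$.

Otherwise Lemma 9 gives $\mathbb EN=O(\kappa^2T^{2/3})$, and Lemma 11 gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=O(\kappa)$. By Pinsker's inequality, the total variation distance $\tau$ between the two laws is $O(\sqrt\kappa)$. The schedule is independent of $J$, so
$$\mathbb E\sum_t\omega_t\mathbf 1[j_t\ne J]\ge\frac12\mathbb E\sum_t\omega_t-\tau T=\Omega(T).$$
Lemma 10 now gives $\mathbb E[V(2\beta_J)-V]=\Omega(\gamma\epsilon T)=\Omega(\kappa^5T^{2/3})$.

The bound survives averaging over the random bits of a randomized learner. Hence some realization of the market forces this much regret. □

We have not optimized the logarithmic factors or the dependence on $\lambda$. As in [1], the density of the ladder is fixed. Under impact it is no longer a mere scale factor, and we leave open the optimal rate for learning it together with the spread.

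## A Omitted proofs

### Proof of Lemma 7

Fix $j$ and let $W_t=\beta_j\bar z_{j,t}-F_t$. We show by induction that $|W_t|\le1000\kappa$. Put $\bar Q=\sigma_t(\bar z_{j,t+1}-\bar z_{j,t})$ and $\mu=\frac12(\bar z_{j,t}+\bar z_{j,t+1})$. By (5), $r_{j,t}=\bar Q(\beta_j+\sigma_t\mu)$. Multiplying by $\sigma_t$ gives
$$W_{t+1}-W_t=\sigma_t(r_{j,t}-r_t)-\bar Q\mu .$$
The inductive hypothesis gives $\bar z_{j,t}=O(\kappa)$. Hence $r_t/40\le\bar Q\le3\kappa$ and $|W_{t+1}-W_t|=O(\kappa^2)$.

If $W_t\ge900\kappa$, then $\mu\ge40\kappa$. In that case $\bar Q\mu\ge\kappa r_t\ge|r_{j,t}-r_t|$, and so $W_{t+1}\le W_t$. The case $W_t\le-900\kappa$ is symmetric. This completes the induction.

The estimates for $y_j$ and $Q_j$ follow, because $|v_{j,t}|\le\gamma$ and $v_{j,t}$ changes only in marked periods, where $r_t=\kappa$. They imply $0<Q_2<r_t/10<Q_1$ and $y_2+Q_2>2>y_1+Q_1>0$, so $D$ is nonincreasing.

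Suppose that arm $j$ has center $z_{j,t}$. Its reflected book is strictly increasing and equals $y_j+q$ for $q>0$. It meets $D$ at $(Q_j,y_j+Q_j)$, so its next center is $z_{j,t+1}$. □

### Proof of Lemma 8

Condition on $\mathcal F_t$, reflect so that $\sigma_t=1$, and write $U=U_t$. In an unmarked period, $Q_j=\sqrt{\bar y_j^2+2r_t}-\bar y_j$ ranges over an interval $(0,q_j^*)$ with $q_j^*=(1+O(\kappa))2\kappa/\beta_j$, and $dr_t/dQ_j\ge0.9$. In a marked period, $Q_j$ lies in the same interval. So the law of $Q_j$ is supported on $[0,q_j^*]$, and there it dominates $1/(5\kappa)$ times Lebesgue measure. Also, every share $q\in(0,q_t)$ satisfies $A(q)\le D(q)$.

*Type 2.* Let $\phi(q)=(y_2+q)\Pr[Q_2\ge q]$, so that $\mathbb Ec_{2,t}=\int_0^\infty\phi$. The density bound gives
$$\phi(q+e)\le\max\{\phi(q)-e,\,0\}\qquad\text{for }q,e\ge0.$$
For $q\le\kappa/21$, the marked periods give $\Pr[Q_2\ge q]\ge1/2$ and $\phi(q)\ge9.5$.

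Any purchases take place at positive prices, so
$$\mathbb Ec_t\le\int_0^\infty A(q)\Pr[q<q_t]\,dq.$$
The shares $q<U$ contribute at most $2U$. Since $U<\kappa/5$,
$$\int_0^U\phi\ge9.5\min\{U,\kappa/21\}\ge2U+U/4.$$

A share $q>U$ has $A(q)>2$. Put $e=A(q)-y_2-q$. This share sells only if $Q_2\ge\max\{q,q+e\}$. It therefore contributes at most $\phi(q)-|e|\Pr[Q_2\ge q]$ if $e\le0$, and at most $\phi(q+e)$ if $e>0$. Both bounds are at most $\phi(q)$. For $q\le\kappa/40$, both are at most $\phi(q)-\frac12\min\{1,|e|\}$. Integrating proves the claim.

*Type 1.* Here $A\le2$ on $(-\infty,\kappa/5)$ and $q_t>0$. Also $\mathbb Ec_{1,t}=(1+O(\kappa))\kappa$, and $D\le y_1+q_1^*$ beyond $\kappa/5$. If $A(q)>y_1+q_1^*$ for some $q<\kappa/5$, then $q_t\le\kappa/5$, and so $c_t\le2\kappa/5\le\mathbb Ec_{1,t}$.

Otherwise every share sold has price at most $y_1+q_1^*$. Let $a$ be the area of the region
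$$\{(q,u):0<q<u<q_1^*,\ A(q)>y_1+u\},$$
and let $\hat q=\min\{q_t,Q_1\}$. Shares beyond $Q_1$ sell only at nonpositive prices. Hence
$$c_t\le\int_0^{\hat q}A(q)\,dq\le\int_0^{\hat q}(y_1+q)\,dq+a\le c_{1,t}-y_1(Q_1-\hat q)+a.$$

The section of the region at $u=Q_1$ is an interval of some length $l(Q_1)\ge0$ that ends at $Q_1$. The shares in this interval that lie beyond $r_t/10$ are unsold. Since $r_t/10\le Q_1/5$, it follows that $Q_1-\hat q\ge0.8\,l(Q_1)$. The density bound gives $\mathbb E\,l(Q_1)\ge a/(5\kappa)$. Therefore
$$\mathbb Ec_t\le\mathbb Ec_{1,t}+a-\frac{0.8\,y_1a}{5\kappa}\le\mathbb Ec_{1,t}.\qquad\square$$

### Proof of Lemma 9

For $s<t$, let $\mathcal E_{s,t}$ be the event that $s=t^-$, that $j_s=\dots=j_{t-1}=1$, and that $j_t=2$. Let $m=\lceil\log_2T\rceil$, and suppose that $t-s\le m$.

Flipping $\xi_s$ is a measure-preserving involution. It leaves the schedule, the signals and the centers of arm 1 unchanged. On $\mathcal E_{s,t}$, the learner observes only arm 1 in periods $s,\dots,t-1$. By (O) and induction, its books through period $t$ are unchanged. In particular, the flip preserves $\mathcal E_{s,t}$.

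The flip changes $\bar z_{2,s+1}$ by at least $\kappa^2/11$. In an unmarked period, the update (5) has derivative $\bar y_2/\sqrt{\bar y_2^2+2r}\ge1-\kappa$. So the value of $y_2$ in period $t$ changes by at least $(1-\kappa)^m\kappa^2/11=\Omega(\kappa^2)$. The two values of $\rho_t$ therefore sum to at least
$$U_t/2+(\kappa/40-U_t)_+\,\Omega(\kappa^2)=\Omega(\kappa^3).$$
Hence $\mathbb E[\rho_t\mathbf 1_{\mathcal E_{s,t}}]=\Omega(\kappa^3)\Pr[\mathcal E_{s,t}]$.

For fixed $t$, the events $\mathcal E_{s,t}$ are disjoint, and those with $t-s>m$ have total probability at most $2^{-m}\le1/T$. Thus
$$\sum_{s<t}\Pr[\mathcal E_{s,t}]\le1+O(\kappa^{-3}P).$$

Now $K$ is at most twice the number of maximal runs of type 1. Whether such a run starts at $t$ is determined by $\mathcal F_t$. So, in expectation, half of these runs start in a marked period. Each run that does so, unless it lasts to the end, is followed by a period $t$ at which some $\mathcal E_{s,t}$ holds. This proves $\mathbb EK=O(1+\kappa^{-3}P)$.

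Finally, $o_t\ne j_t$ requires $j_t=2$ and $r_t\le10U_t$. Given $\mathcal F_t$, this has probability $O(U_t/\kappa)\mathbf 1[j_t=2]=O(\rho_t/\kappa)$. Since $N\le K+2\#\{t:o_t\ne j_t\}$, the bound on $\mathbb EN$ follows. □

### Proof of Lemma 10

Since $|F_t|\le2\kappa$, the direction $\sigma_t$ cannot be constant over four consecutive periods that are all marked. Any four consecutive periods are all marked with probability $1/16$. Hence $\mathbb E\sum_t\omega_t=\Omega(T)$.

Integrating the book of arm $j$ gives
$$c_{j,t}=\beta_j\sigma_t(z_{j,t+1}-z_{j,t})+\tfrac12(z_{j,t+1}^2-z_{j,t}^2).$$
With $\bar z$ in place of $z$, this expression equals $r_{j,t}$. Subtract the two, and sum over an interval $R$ of main periods. The quadratic terms telescope to $O(\gamma)$. The linear term vanishes in unmarked periods. In a marked period it equals $\gamma(\tilde Y_{j,t}-\sigma_t\sigma_{t^-}\tilde Y_{j,t^-})$, where the second summand is absent if $t^-$ does not exist. Regrouping,
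$$\sum_{t\in R}(c_{j,t}-r_{j,t})=\gamma\sum_{t\in R}\omega_t\tilde Y_{j,t}+O(\gamma).\tag{6}$$

Both $J$ and $j_t$ are $\mathcal F_t$-measurable, and $\mathbb E[r_{j,t}\mid\mathcal F_t]=\kappa$ for both arms. Apply Lemma 8, and then apply (6) on each of the $K+1$ intervals on which $j_t$ is constant:
$$\mathbb E[V(2\beta_J)-V]\ge P+\gamma\,\mathbb E\sum_t\omega_t(\tilde Y_{J,t}-\tilde Y_{j_t,t})-O(\gamma\,\mathbb EK)-O(1).$$
By Lemma 9, $\gamma\,\mathbb EK=O(1+\kappa P)$, so for large $T$ this term costs at most $P/2+O(1)$. Replacing $\tilde Y$ by $Y$ costs $O(1)$. Finally,
$$Y_{J,t}-Y_{j_t,t}=\epsilon\mathbf 1[j_t\ne J]+\tfrac\kappa{10}(\zeta_{J,t}-\zeta_{j_t,t}).$$
The pair $(\zeta_{1,t},\zeta_{2,t})$ is independent of $(J,j_t,\omega_t)$, so the last term contributes zero. □

### Proof of Lemma 11

Condition on the schedule and the secrets, which are independent of $J$ and the signals. This fixes every $\bar z_{j,t}$. By (O) and (5), the interaction can be simulated by reading coordinates of $Y$ adaptively. In period $t$, the simulation computes the book and $o_t$. It then reads $Y_{o_t,t^-}$ if $t^-$ exists, and $Y_{o_t,t}$ if $t$ is marked.

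Given $J=j$, write $Y=\mu_j+\Lambda\zeta$, where $\zeta$ is the standard Gaussian vector. For a fixed set $O$ of coordinates, the divergence between the two laws of $Y_O$ is
$$H(O)=\tfrac12\min\{\|u\|^2:(\Lambda u)_O=(\mu_1-\mu_2)_O\}.$$
The two laws have the same covariance. So the conditional divergence of a new coordinate $i$ given $Y_O$ does not depend on the value of $Y_O$, and it equals $H(O\cup\{i\})-H(O)$. By the chain rule and data processing,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\mathbb E[H(O)\mid J=1],$$
where $O$ is now the set of all coordinates that are read.

It remains to exhibit a short vector $u$. The vector $\mu_1-\mu_2$ equals $\epsilon$ on arm 1 and $-\epsilon$ on arm 2. Split the main periods into $N+1$ intervals on which $o_t$ is constant, and split each of these into $O(\log T)$ dyadic intervals. For each resulting interval $R$, put $u_R=10\epsilon/\kappa$ if the observed arm is 1, and $u_R=-10\epsilon/\kappa$ if it is 2. This gives the required shift at every coordinate $(o_s,s)$.

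A coordinate $(j,s)$ with $j\ne o_s$ is read only if $s$ is marked and the observed arm changes between $s$ and $s^+$. This happens for at most $N$ values of $s$. We correct each such coordinate by setting $u_{j,s}=\pm20\epsilon/\kappa$. All other entries of $u$ are zero. Then $\|u\|^2=O(\epsilon^2\kappa^{-3}(N+1))$. Since $\mathbb E[N\mid J=1]\le2\,\mathbb EN$, the lemma follows. □
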